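\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\title{A short proof of the convergence rate to the lower tail dependence coefficient of the bivariate skew-$t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fung and Seneta showed that the lower tail dependence function $\lambda_L(u)$ of the bivariate skew-$t$ distribution with $\eta$ degrees of freedom approaches its limit at rate $u^{2/\eta}$. We give a short proof. One rescaling and the implicit function theorem show that $\lambda_L(u)$ is a smooth function of $u^{2/\eta}$ near $0$, so no distribution function or quantile has to be expanded. A separate argument shows that the coefficient of $u^{2/\eta}$ is strictly positive. Both results hold for every $\eta>0$, every skewness vector and every correlation parameter in $(-1,1)$.
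\end{abstract}

\section{Background and Motivation}

Let $\mathbf{X}=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1$ and $F_2$. Its lower tail dependence function and coefficient are
\begin{equation}
\lambda_L(u)=\frac{P(X_1\le F_1^{-1}(u),\,X_2\le F_2^{-1}(u))}{u},\qquad \lambda_L=\lim_{u\to0^+}\lambda_L(u). \label{def}
\end{equation}
Data are informative only about levels $u>0$, so the value of $\lambda_L$ as a summary depends on how fast the limit is reached.

For the symmetric bivariate $t$ distribution with $\eta$ degrees of freedom, Manner and Segers (2011) and Chicheportiche and Bouchaud (2012) found the rate to be $u^{2/\eta}$. The skew-$t$ distribution of Branco and Dey (2001) and Azzalini and Capitanio (2003) also has $\lambda_L>0$ (Fung and Seneta (2010)). For it, Theorem 3 of Fung and Seneta (2013) states that
\begin{equation}
|\lambda_L(u)-\lambda_L|=u^{2/\eta}L(u),\quad\text{with $L(u)$ tending to a constant as $u\to0^+$.} \label{FS}
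\end{equation}
The journal version, Fung and Seneta (2014), has the sharper form
\begin{equation}
\lambda_L(u)-\lambda_L=Ku^{2/\eta}+O(u^{4/\eta}), \label{FS2}
\end{equation}
as quoted in eqn.~(5) of Fung and Seneta (2015).

The difficulty in the skew case is that the two margins differ, so that second-order terms of both quantile functions enter $K$. Fung and Seneta (2013) expand each $F_i$, invert the expansions, carry them through integral formulae for two conditional distributions, and integrate the outcome by Karamata's theorem. We know of no other route in the literature.

Our proof starts as Manner and Segers (2011, Proposition 3) do in the symmetric case, by writing the joint tail event as a comparison of the mixing variable with a minimum. The resulting expression for $\lambda_L$ as an expected minimum is also known; see Engelke, Opitz and Wadsworth (2019, Proposition 1). What we add is the observation that, after rescaling, $u$ enters only through $\eps=u^{2/\eta}$, and all the probabilities involved are smooth across $\eps=0$. The implicit function theorem then deals with the quantiles, whether the margins are equal or not.

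\section{The Bivariate Skew-{\it t} Distribution}

Throughout, $\eta>0$, $\bs\theta\in\mathbb{R}^2$, and $R$ is a $2\times2$ correlation matrix with off-diagonal entry $\rho\in(-1,1)$. Let $\mathbf{Z}$ have the skew normal density $2\phi_2(\mathbf{z};R)\Phi(\bs\theta^T\mathbf{z})$, where $\phi_2(\cdot\,;R)$ is the $N_2(\mathbf{0},R)$ density and $\Phi$ is the standard normal distribution function. Let $V$ be independent of $\mathbf{Z}$ and gamma distributed with shape and rate $\eta/2$. The skew-$t$ vector is $\mathbf{X}=V^{-1/2}\mathbf{Z}$.

It is convenient to change the scales of $V$, $Z_1$ and $Z_2$. With $w_+=\max(w,0)$, put
\begin{equation*}
\beta=\Gamma(1+\tfrac{\eta}{2})^{2/\eta},\qquad S=\sqrt{\frac{\eta V}{2\beta}},\qquad W_i=\frac{-Z_i}{\{E(-Z_i)_+^{\eta}\}^{1/\eta}}.
\end{equation*}
Then $S$ has density $\eta r^{\eta-1}e^{-\beta r^2}$ on $r>0$, it is independent of $(W_1,W_2)$, and
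\begin{equation}
X_i=-\kappa_iW_i/S,\qquad E(W_i)_+^{\eta}=1, \label{rep}
\end{equation}
for constants $\kappa_i>0$. The density $p$ of $(W_1,W_2)$ is positive and smooth, where smooth means $C^\infty$. Since $\Phi$ and its derivatives are bounded, there is a $\gamma>0$ such that
\begin{equation}
\text{$p(\mathbf{w})$ and each of its partial derivatives are $O(e^{-\gamma|\mathbf{w}|^2})$.} \label{decay}
\end{equation}

These facts are all that we use to prove (\ref{FS}) and (\ref{FS2}). Section 3 gives exact formulae for the lower tail probabilities and quantiles, and Section 4 reads off the rate. Section 5 is a supplement, on which that proof does not depend, showing that $K>0$.

\section{Lower Tail and Quantile results}

For real $w$ and $\eps$, and for $s_1,s_2>0$, define
\begin{align*}
&g(w,\eps)=\int_0^{w_+}\eta r^{\eta-1}e^{-\beta\eps r^2}\,dr,\\
&H_i(s_i,\eps)=E\,g(s_iW_i,\eps),\qquad H(s_1,s_2,\eps)=E\,g(\min(s_1W_1,s_2W_2),\eps).
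\end{align*}

\begin{thm}
Let $u>0$ and $x_i=-\kappa_iu^{-1/\eta}/s_i$. Then
\begin{equation}
F_i(x_i)=uH_i(s_i,u^{2/\eta}),\qquad P(X_1\le x_1,X_2\le x_2)=uH(s_1,s_2,u^{2/\eta}). \label{scale}
\end{equation}
The functions $H_1$, $H_2$ and $H$ are smooth in a neighbourhood of $s_1=s_2=1$, $\eps=0$.
\end{thm}

\begin{proof}
By (\ref{rep}), $X_i\le x_i$ if and only if $S\le u^{1/\eta}s_iW_i$. A change of scale in the density of $S$ gives $P(S\le u^{1/\eta}w)=u\,g(w,u^{2/\eta})$. Conditioning on $(W_1,W_2)$ proves (\ref{scale}).

For smoothness, move $s_1$ and $s_2$ out of the minimum and into the density:
\begin{equation*}
H(s_1,s_2,\eps)=\int_{\mathbb{R}^2}g(\min(w_1,w_2),\eps)\,\frac{p(w_1/s_1,w_2/s_2)}{s_1s_2}\,d\mathbf{w}.
\end{equation*}
We have $|\partial_\eps^jg(w,\eps)|\le\beta^j|w|^{\eta+2j}e^{\beta|\eps|w^2}$ for $j\ge0$. Hence, by (\ref{decay}), each derivative of the integrand in $(s_1,s_2,\eps)$ is bounded by a polynomial in $|\mathbf{w}|$ times $e^{-\gamma|\mathbf{w}|^2/8}$, uniformly for $\frac12<s_1,s_2<2$ and $\beta|\eps|<\gamma/8$. So we may differentiate under the integral sign any number of times. The same argument applies to $H_i$, with $w_i$ in place of the minimum.
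\end{proof}

\begin{thm}
For $i=1,2$ there is a function $s_i(\eps)$, smooth near $0$, such that $s_i(0)=1$, $H_i(s_i(\eps),\eps)=1$, and for all small $u>0$
\begin{equation}
F_i^{-1}(u)=-\kappa_iu^{-1/\eta}/s_i(u^{2/\eta}). \label{quant}
\end{equation}
\end{thm}

\begin{proof}
Since $g(w,0)=w_+^\eta$, we have $H_i(s,0)=s^\eta$, which has value $1$ and derivative $\eta\ne0$ at $s=1$. The implicit function theorem provides $s_i(\eps)$. By (\ref{scale}), the strictly increasing function $F_i$ takes the value $u$ at the right-hand side of (\ref{quant}).
\end{proof}

\section{Main result}

Write $M=\min(W_1,W_2)$, $\mu_i=E(W_i)_+^{\eta+2}$ and $b=\eta\beta/(\eta+2)$.

\begin{thm}
For the bivariate skew-$t$ distribution with $\eta>0$, $|\rho|<1$ and $\bs\theta\in\mathbb{R}^2$, there is a function $\Lambda$, smooth near $0$, such that $\lambda_L(u)=\Lambda(u^{2/\eta})$ for all small $u>0$. In particular
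\begin{equation*}
\lambda_L(u)=\lambda_L+Ku^{2/\eta}+O(u^{4/\eta})\quad\text{as $u\to0^+$,}
\end{equation*}
so that (\ref{FS}) holds with $L(u)\to|K|$. Here $\lambda_L=EM_+^\eta>0$ and
\begin{equation}
K=b\Bigl\{\sum_{i=1}^2\mu_i\,E[M_+^\eta;\,M=W_i]-EM_+^{\eta+2}\Bigr\}. \label{K}
\end{equation}
\end{thm}

\begin{proof}
By (\ref{def}), (\ref{scale}) and (\ref{quant}), we may take
\begin{equation*}
\Lambda(\eps)=H(s_1(\eps),s_2(\eps),\eps).
\end{equation*}
This is a composition of smooth functions, so Taylor's theorem gives the expansion, with $\lambda_L=\Lambda(0)=EM_+^\eta$ and $K=\Lambda'(0)$. Also $EM_+^\eta>0$, because $p>0$.

To evaluate $K$, note that $\partial_\eps g(w,0)=-b\,w_+^{\eta+2}$. Differentiating $H_i(s_i(\eps),\eps)=1$ at $0$ therefore gives $\eta s_i'(0)=b\mu_i$. Since $P(W_1=W_2)=0$, dominated convergence gives, at $(1,1,0)$,
\begin{equation*}
\partial_{s_i}H=\eta\,E[M_+^\eta;\,M=W_i],\qquad \partial_\eps H=-b\,EM_+^{\eta+2}.
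\end{equation*}
The chain rule now yields (\ref{K}).
\end{proof}

As a check, take $\bs\theta=\mathbf{0}$. Let $N$ be standard normal, and let $\lambda^{(\eta)}$ be the tail dependence coefficient of the symmetric $t$ distribution with $\eta$ degrees of freedom. Then $\mu_1=\mu_2=(\eta+1)(EN_+^\eta)^{-2/\eta}$ and $EM_+^{\eta+2}=\mu_1\lambda^{(\eta+2)}$, so
\begin{equation*}
K=b(\eta+1)(EN_+^\eta)^{-2/\eta}\bigl(\lambda^{(\eta)}-\lambda^{(\eta+2)}\bigr).
\end{equation*}
This is the constant found by Manner and Segers (2011).

\section{Sign of the constant}

The proof of (\ref{FS}) and (\ref{FS2}) is now complete. To conclude that the order is exactly $u^{2/\eta}$, one must also know that $K\ne0$. Manner and Segers (2011) have $K>0$ in the symmetric case, while Fung and Seneta (2013) do not examine whether their constant can vanish. We show that it cannot. The last step of the proof is the classical sign-change argument for convex functions (see Karlin and Novikoff (1963)).

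We use the additive form of the skew normal distribution (Azzalini and Dalla Valle (1996), Azzalini and Capitanio (1999)): $\mathbf{Z}$ is distributed as $\bs\alpha h+\mathbf{N}$, where $\bs\alpha$ is a constant vector, $h$ is the modulus of a standard normal variable, and $\mathbf{N}$ is an independent centred normal vector with nonsingular covariance matrix.

\begin{thm}
For all $\eta>0$, $|\rho|<1$ and $\bs\theta\in\mathbb{R}^2$ we have $K>0$. Hence $\lambda_L(u)-\lambda_L\sim Ku^{2/\eta}$ as $u\to0^+$.
\end{thm}

\begin{proof}
\emph{Step 1: interpolation.} For $0\le\tau\le1$ put
\begin{align*}
&D=W_1-W_2,\qquad U=W_2+\tau D,\qquad \nu=EU_+^{\eta+2}/EU_+^\eta,\\
&\psi(\tau)=E[U_+^{\eta+2}-\nu U_+^\eta;\,D>0].
\end{align*}
By the choice of $\nu$,
\begin{equation}
E[U_+^{\eta+2}-\nu U_+^\eta]=0. \label{zero}
\end{equation}
So (\ref{K}) reads $K=b\{\psi(1)-\psi(0)\}$, and it suffices to prove that $\psi'(\tau)>0$.

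Fix $\tau$. The pair $(U,D)$ is an invertible linear image of $\mathbf{Z}$, so we may write
\begin{equation*}
U=ah+\sigma x,\qquad D=d_0h+d_1x+d_2y,\qquad \sigma>0,\quad d_2>0,
\end{equation*}
where $x,y$ are standard normal and $h,x,y$ are independent. Regard $\nu$ as a smooth function of $(a,\sigma)$, with partial derivatives $\nu_a$ and $\nu_\sigma$. Then $d\nu/d\tau=\nu_ad_0+\nu_\sigma d_1$, and $a\nu_a+\sigma\nu_\sigma=2\nu$ by homogeneity. For Lipschitz $\varphi=\varphi(h,x,y)$ let
\begin{equation*}
J(\varphi)=E\bigl[\{(\eta+2)U_+^{\eta+1}-\eta\nu U_+^{\eta-1}\}\varphi-U_+^\eta(\nu_a\partial_h\varphi+\nu_\sigma\partial_x\varphi)\bigr],
\end{equation*}
where $U_+^{\eta-1}$ means $0$ when $U\le0$. Differentiating $\psi$ gives $\psi'(\tau)=J(D_+)$. Differentiating (\ref{zero}) in $a$ and in $\sigma$ gives $J(h)=J(x)=0$, whence also $J(U)=0$. These differentiations are valid for $\eta\le1$ too, by Fubini's theorem: $w_+^\eta$ is locally absolutely continuous, and the expectations containing $U_+^{\eta-1}$ are finite and continuous in the parameters because $\sigma>0$.

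\medskip\noindent
\emph{Step 2: integration by parts.} The normal and half-normal densities satisfy
\begin{equation}
E\,\partial_xf=E[xf],\qquad E\,\partial_hf=E[hf]-\sqrt{2/\pi}\,E f(0,x,y). \label{parts}
\end{equation}
Taking $f=U_+^\eta\varphi$ and using $a\nu_a+\sigma\nu_\sigma=2\nu$, we obtain
\begin{align}
J(\varphi)={}&\nu_a\sqrt{2/\pi}\,E[(\sigma x)_+^\eta\varphi(0,x,y)]+\eta\nu\,E[U_+^{\eta-1}\varphi]\notag\\
&+E[\{(\eta+2)U-\nu_ah-\nu_\sigma x\}U_+^\eta\varphi]. \label{J1}
\end{align}

We claim that $\nu_a\ge0$. By continuity we may assume $a\ne0$. Given $U=w$, the density of $h$ is proportional to $\exp\{awh/\sigma^2-(1+a^2/\sigma^2)h^2/2\}$ on $h>0$. Hence $\xi(w)=E(h^2\mid U=w)/a$ has derivative $\mathrm{Cov}(h^2,h\mid U=w)/\sigma^2\ge0$. Now (\ref{parts}) with $f=hU_+^j$ gives $a\,\partial_aEU_+^j=E[(h^2-1)U_+^j]$ for $j>0$. Together with (\ref{zero}), this shows that
\begin{equation*}
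\nu_a\,EU_+^\eta=E\bigl[\{\xi(U)-\xi(\sqrt\nu)\}(U^2-\nu)U_+^\eta\bigr]\ge0.
\end{equation*}

\medskip\noindent
\emph{Step 3: reduction to one variable.} On $\{U>0\}$ use the coordinates $t=h/U\ge0$ and $r=\sqrt{h^2+x^2}$. With $v(t)=(t,(1-at)/\sigma)$ and $n(t)=|v(t)|$, we have
\begin{equation*}
(h,x)=Uv(t),\qquad U=r/n(t),\qquad dh\,dx=\sigma^{-1}n(t)^{-2}r\,dr\,dt.
\end{equation*}
Let $\varphi$ be positively homogeneous of degree one, so that $\varphi(h,x,y)=U\varphi(v(t),n(t)y/r)$. Put
\begin{equation*}
\varphi_j(t)=E\,\varphi(v(t),n(t)y/\chi_j),
\end{equation*}
where $\chi_j$ is independent of $y$ and has density proportional to $r^{j-1}e^{-r^2/2}$ on $r>0$. Integrating out $r$ and $y$ in the three terms of (\ref{J1}) gives
\begin{equation}
J(\varphi)=A_0\,\varphi_{\eta+2}(0)+\int_0^\infty\frac{A\,n(t)^2\varphi_{\eta+2}(t)+q(t)\,\varphi_{\eta+4}(t)}{n(t)^{\eta+4}}\,dt. \label{J2}
\end{equation}
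Here $A_0\ge0$ is a positive multiple of $\nu_a$, $A>0$, and $q$ is affine; none of them depends on $\varphi$. The integral converges absolutely, since $\varphi_j(t)=O(1+t)$ for $j>1$.

Let $m$ be the signed measure on $[0,\infty)$ with an atom $A_0$ at $0$ and density $(An^2+q)n^{-\eta-4}$. For $\varphi=U$ we have $\varphi_j(t)=1$, and for $\varphi=h$ we have $\varphi_j(t)=t$. Since $J(U)=J(h)=0$, (\ref{J2}) shows that $m$ integrates every affine function to zero.

\medskip\noindent
\emph{Step 4: convexity.} Take $\varphi=D_+$. Then $\varphi_j(t)=E(l(t)+d_2n(t)y/\chi_j)_+$ with $l$ affine. The function $(l,c)\mapsto E(l+cy)_+$ is convex, and strictly increasing in $c>0$. As $n$ is convex, so is $\varphi_j$. Moreover $\varphi_{\eta+2}>\varphi_{\eta+4}$, because $\chi_{\eta+4}^2$ is distributed as $\chi_{\eta+2}^2$ plus an independent positive variable. By (\ref{J2}),
\begin{equation*}
\psi'(\tau)=J(D_+)>\int\varphi_{\eta+4}\,dm.
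\end{equation*}
The quadratic $An^2+q$ has positive leading coefficient, so the part of $(0,\infty)$ where it is negative is a bounded interval $(t_1,t_2)$. This interval is nonempty, since $m$ has total mass zero and $A_0\ge0$. Subtract from $\varphi_{\eta+4}$ the affine function agreeing with it at $t_1$ and $t_2$, which leaves the integral unchanged. By convexity the difference is $\le0$ on $(t_1,t_2)$, where $m\le0$, and $\ge0$ on the rest of $[0,\infty)$, where $m\ge0$. So the integral is nonnegative, and $\psi'(\tau)>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC99} Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{J. R. Statist. Soc. B}, \textbf{61}, 579--602.

\bibitem{AC03} Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Statist. Soc. B}, \textbf{65}, 367--389.

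\bibitem{AD96} Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika}, \textbf{83}, 715--726.

\bibitem{BD01} Branco, M.D. and Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{Journal of Multivariate Analysis}, \textbf{79}, 99--113.

\bibitem{CB12} Chicheportiche, R. and Bouchaud, J.-P. (2012). The joint distribution of stock returns is not elliptical. \emph{International Journal of Theoretical and Applied Finance}, \textbf{15}, 1250019.

\bibitem{EOW19} Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes}, \textbf{22}, 623--666. arXiv:1803.04221.

\bibitem{FS10} Fung, T. and Seneta, E. (2010). Tail dependence for two skew $t$ distributions. \emph{Statistics and Probability Letters}, \textbf{80}, 784--791.

\bibitem{FS13} Fung, T. and Seneta, E. (2013). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. Preprint, arXiv:1312.0983.

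\bibitem{FS14} Fung, T. and Seneta, E. (2014). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. \emph{Journal of Multivariate Analysis}, \textbf{128}, 62--72.

\bibitem{FS15} Fung, T. and Seneta, E. (2015). Tail dependence convergence rate for the bivariate skew normal under the equal-skewness condition. Preprint, arXiv:1502.06046.

\bibitem{KN63} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, \textbf{13}, 1251--1279.

\bibitem{MS11} Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance: Mathematics and Economics}, \textbf{48}, 153--160. arXiv:0912.3516.

\end{thebibliography}

\end{document}
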